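# Reasoning on Multi-Relational Contextual Hierarchies via Answer Set Programming without *eval*-Disconnectedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-relational simple Contextualized Knowledge Repository (sCKR), defeasible description logic axioms are inherited along several orders on contexts, and models are selected by a preference that may be cyclic. The encoding of query answering in the asprin framework by Bozzato, Eiter and Kiesel is stated for two relations and for *eval*-disconnected repositories. We remove both restrictions. As in that work, all results assume $\mathcal{SROIQ}$-RLD normal form and unique names. We show that the preference makes the justification of exceptions redundant. This gives a sound and complete encoding of polynomial size with a single subset preference. We also show that the earlier correctness theorem fails as stated, and we determine the context structures over which a partial order on justified models always suffices. Model existence turns out to be $\Sigma_2^p$-complete, already for one relation and already without *eval*. Consequently, the auxiliary answer sets of our encoding cannot be avoided with normal programs and polynomial-time orders, unless the polynomial hierarchy collapses. With disjunction they can.

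*Keywords:* defeasible knowledge, description logics, answer set programming, preferences, justifiable exceptions

## 1 Introduction

Rules that hold in one place or period often need exceptions in another. Contextualized Knowledge Repositories (CKRs) (Serafini and Homola 2012) attach a description logic knowledge base to each context. Bozzato, Eiter and Serafini (2018) added defeasible axioms, whose instances may be overridden when there is a justification, and translated reasoning to Answer Set Programming (ASP). Later work ordered the contexts and preferred exceptions to the more general axioms (Bozzato, Serafini and Eiter 2018; Bozzato, Eiter and Serafini 2019).

Bozzato, Eiter and Kiesel (2021), henceforth BEK, extended this to several contextual relations. Their Theorem 2 states that instance queries and Boolean conjunctive queries can be answered from the preferred answer sets of a program in asprin (Brewka et al. 2015). It assumes $\mathcal{SROIQ}$-RLD normal form, the unique name assumption (UNA), two relations, and *eval-disconnectedness*. The last condition prevents defaults in different contexts from interacting through *eval*-expressions, which import knowledge from other contexts. BEK impose it because asprin needs a strict partial order, whereas the model preference can have cycles.

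We keep the normal form and the UNA throughout, and drop the other two assumptions. Our contributions are as follows.

**(1)** The preferred models stay the same if exceptions need no justification (Theorem 1). This holds although the preference is not transitive.

**(2)** We give a sound and complete asprin encoding for any number of relations and any pattern of *eval*-dependencies (Theorem 2). It uses two copies of the ground theory and one subset preference. Its preferred answer sets are the least CKR models, together with marked auxiliary answer sets that do not affect query answers.

**(3)** We explain why such a change of method is needed. An *eval*-free sCKR with three contexts contradicts Theorem 2 of BEK (Example 1). We classify the context structures over which ordering the justified models always works (Theorem 3). Model existence is $\Sigma_2^p$-complete (Theorem 4). Hence, unless $\Sigma_2^p=\Pi_2^p$, every polynomial encoding of our kind needs superpolynomially many auxiliary preferred answer sets (Corollary 1).

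**(4)** A disjunctive variant has exactly one answer set per least CKR model and needs no preference statement (Theorem 5).

## 2 Preliminaries

We recall the semantics of BEK, writing a tuple of clashing assumption maps as a single set of exceptions.

**Axioms in Normal Form.** As in the correctness proof of BEK, we work under the UNA with Herbrand interpretations. The domain is the set NI of individual names, and each name denotes itself.

The axioms below may be strict or defeasible. An *instance* $\alpha(\mathbf e)$ fixes the variables in the middle column, which are those recorded by the overriding rules of BEK.

| Axiom | Tuple | Clauses of the instance |
|---|---|---|
| $A\sqsubseteq B$ | $x$ | $A(x)\to B(x)$ |
| $A\sqcap B\sqsubseteq C$ | $x$ | $A(x),B(x)\to C(x)$ |
| $\exists R.A\sqsubseteq B$ | $x$ | $R(x,y),A(y)\to B(x)$, for all $y$ |
| $A\sqsubseteq\exists R.\{a\}$ | $x$ | $A(x)\to R(x,a)$ |
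| $A\sqsubseteq\forall R.B$ | $x,y$ | $A(x),R(x,y)\to B(y)$ |
| $A\sqsubseteq{\leqslant}1R.\top$ | $x,y,z$ | $A(x),R(x,y),R(x,z)\to\bot$, if $y\neq z$ |
| $R\sqsubseteq S$ | $x,y$ | $R(x,y)\to S(x,y)$ |
| $R\circ S\sqsubseteq T$ | $x,y,z$ | $R(x,y),S(y,z)\to T(x,z)$ |
| $\mathrm{Dis}(R,S)$ | $x,y$ | $R(x,y),S(x,y)\to\bot$ |
| $\mathrm{Inv}(R,S)$ | $x,y$ | $R(x,y)\to S(y,x)$ and $S(y,x)\to R(x,y)$ |
| $\mathrm{Irr}(R)$ | $x$ | $R(x,x)\to\bot$ |

We allow $\bot$ on the right and $\top$ as the filler of $\exists R.A$. Strict axioms may also have the forms $A(a)$, $R(a,b)$, $\{a\}\sqsubseteq B$, $a=b$, $a\ne b$, $\mathit{eval}(A,d)\sqsubseteq B$ and $\mathit{eval}(R,d)\sqsubseteq S$. The left side of the last two is interpreted at context $d$. Under the UNA, an equality or inequality is either trivial or the clause $\to\bot$.

**Multi-relational Simple CKRs.** A *context structure* $\mathfrak C=(N,\prec_1,\dots,\prec_m)$ is a finite set of contexts with $m$ strict partial orders. Let $\preceq_*$ be the reflexive and transitive closure of their union. Let $\preceq_{-i}$ be the same closure with $\prec_i$ omitted.

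An *sCKR* $\mathfrak K$ over $\mathfrak C$ assigns to each context $d$ a finite set $K_d$ of strict axioms $\alpha$ and defeasible axioms $\mathrm D_i(\alpha)$. All sCKRs in this paper are in normal form.

A *slot* is a pair $s=(c,i)$ for which $N_s=\{b\mid c\prec_i b\}$ is nonempty. An *exception* in this slot is a tuple $\varepsilon=(c,i,\alpha,\mathbf e)$ whose set of *levels*
$$L(\varepsilon)=\{b\in N_s\mid b\preceq_{-i}d\text{ and }\mathrm D_i(\alpha)\in K_d\text{ for some }d\}$$
is nonempty. It stands for the clashing assumption $\langle\alpha,\mathbf e\rangle\in\chi_i(c)$.

**Definition 1 (CAS-model).** A family $(\mathcal I(c))_{c\in N}$ of interpretations is a *CAS-model for* a set $Y$ of exceptions if

1. $\mathcal I(c)\models\alpha$ whenever $\alpha\in K_d$ is strict and $c\preceq_*d$;
2. $\mathcal I(c)\models\alpha$ whenever $\mathrm D_i(\alpha)\in K_d$ and $c\preceq_{-i}d$;
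3. $\mathcal I(c)\models\alpha(\mathbf e)$ for every exception $(c,i,\alpha,\mathbf e)\notin Y$.

We call $Y$ *feasible* if it has a CAS-model.

**Definition 2 (justification).** A *clashing set* for $\alpha(\mathbf e)$ is a satisfiable set of possibly negated assertions that is inconsistent with $\alpha(\mathbf e)$. An exception $(c,i,\alpha,\mathbf e)$ in a feasible set $Y$ is *justified* if some clashing set for $\alpha(\mathbf e)$ holds at $c$ in all CAS-models for $Y$. The set $Y$ is *justified* if it is feasible and all its members are justified.

**Preference.** Let $L_s(Z)$ be the union of $L(\varepsilon)$ over the exceptions $\varepsilon\in Z$ in slot $s=(c,i)$.

*(LP).* $X\ge_sY$ if for every $b\in L_s(X\setminus Y)$ there is $b'\in L_s(Y\setminus X)$ with $b'\prec_ib$.

If an exception has several levels, we thus read the condition of BEK as applying to each of them. We write $X>_sY$ if $X\ge_sY$ and not $Y\ge_sX$. We say that $X$ *wins* against $Y$ *for* $i$ if $X>_sY$ for some slot $s$ of relation $i$, and $Y>_sX$ for no such slot.

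*(MP).* $X\gg Y$ if, for some $i$, $X$ wins against $Y$ for $i$ and neither set wins against the other for any $j<i$.

**Definition 3 (CKR model).** A justified set $Y$ is *optimal* if no justified $X$ satisfies $X\gg Y$. The *CKR models* of $\mathfrak K$ are the CAS-models for optimal sets.

For an assertion $\alpha$ of the form $A(a)$ or $R(a,b)$, we write $\mathfrak K\models c:\alpha$ if $\alpha$ holds at $c$ in every CKR model. A Boolean conjunctive query (BCQ) is an existentially closed conjunction of such context-labelled atoms. Its entailment is defined in the same way.

**Programs.** We use answer set semantics (Gelfond and Lifschitz 1991). An asprin specification defines a strict partial order on answer sets, and an answer set is *preferred* if none is better. Under the built-in type `subset` over a set $W$ of atoms, $S$ is better than $S'$ iff $S\cap W\subsetneq S'\cap W$.

We also use splitting (Lifschitz and Turner 1994). If no head atom of $P_2$ occurs in $P_1$, then the answer sets of $P_1\cup P_2$ are the answer sets of the programs $S\cup P_2$, where $S$ ranges over the answer sets of $P_1$.

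## 3 Preference without Justification

**The Ground Theory.** Fix a finite signature that contains the symbols of $\mathfrak K$ and at least one individual name. Queries are taken over this signature. Let $\mathit{At}$ be the set of its ground atoms $A_c(a)$ and $R_c(a,b)$, labelled with contexts. Let $E$ be the set of exceptions whose tuple lies in the signature, and $E_s$ its part in slot $s$.

Let $\Gamma_0$ consist of the ground clauses over $\mathit{At}$ required by conditions 1 and 2 of Definition 1. For $\varepsilon=(c,i,\alpha,\mathbf e)\in E$, let $\Gamma_\varepsilon$ consist of the clauses of $\alpha(\mathbf e)$ over $\mathit{At}$, labelled with $c$. Put
$$\Gamma(Y)=\Gamma_0\cup\bigcup_{\varepsilon\in E\setminus Y}\Gamma_\varepsilon .$$
Each axiom has at most three variables, so these objects are computable in polynomial time.

**Lemma 1.**
(i) A set $Y\subseteq E$ is feasible iff $\Gamma(Y)$ is satisfiable. In that case the least model $M(Y)$ of $\Gamma(Y)$ is the least CAS-model for $Y$.
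(ii) The justified sets are the $\subseteq$-minimal feasible subsets of $E$.

The pairs $\langle M(Y),Y\rangle$ with $Y$ optimal are called the *least CKR models*.

**Monotonicity.** Define $\beta(X,Y)\in\{0,1\}^m$ by setting $\beta_i(X,Y)=1$ iff $X>_sY$ for some slot $s$ of relation $i$.

**Lemma 2.** Let $X,X',Y\subseteq E$.
(i) $X>_sY$ iff $X\ge_sY$ and $L_s(Y\setminus X)\ne\emptyset$.
(ii) $X\gg Y$ iff $\beta(X,Y)$ is lexicographically greater than $\beta(Y,X)$.
(iii) If $X\subsetneq Y$, then $X\gg Y$.
(iv) If $X'\subseteq X$ and $X\gg Y$, then $X'\gg Y$.

Item (iv) takes the place of transitivity. It allows an unjustified competitor to be shrunk to a justified one that still wins.

**Theorem 1.** Let $\mathfrak K$ be an sCKR in normal form. Under the UNA, $Y$ is optimal iff $Y$ is a feasible subset of $E$ and no feasible $X\subseteq E$ satisfies $X\gg Y$.

The proofs are in Appendix A. The next example shows that optimal sets need not exist, even without *eval*.

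**Example 1.** Take three contexts with $c\prec_1p$ and $c\prec_2q$, and let
$$K_p=\{\mathrm D_1(V\sqsubseteq A_k)\mid k=1,2,3\},\qquad K_q=\{\mathrm D_2(V\sqsubseteq A_4)\}.$$
Let $K_c$ contain $V(a)$ and the normalized axioms $A_j\sqcap A_k\sqcap A_l\sqsubseteq\bot$ for $1\le j<k<l\le4$.

There are six justified sets, each keeping two of the four defaults at $c$. Within a slot, (LP) compares them by inclusion. Let $\{j,k,l\}=\{1,2,3\}$.

- Keeping $\{j,k\}$ is preferred to keeping $\{j,4\}$, since it wins for relation 1.
- Keeping $\{l,4\}$ is preferred to keeping $\{j,k\}$. Neither wins for relation 1, and the former wins for relation 2.

So there is no CKR model, and $\mathfrak K\models c:A_k(a)$ for all four $k$.

The answer sets of the program of BEK represent the six justified sets. Under any strict partial order one of them is preferred, and it contains only two of these assertions. This sCKR is *eval*-free, hence *eval*-disconnected. Theorem 2 of BEK therefore does not hold as stated. ◇

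The cycle arises because (MP) passes to the next relation when two sets are incomparable, and not only when they are equal. With *eval*, cycles occur for a single relation too (Theorem 3).

## 4 An asprin Encoding of Query Answering

The program $\Pi(\mathfrak K)=P_{\mathrm{cand}}\cup P_{\mathrm{cmp}}\cup P_{\mathrm{riv}}$ guesses a feasible *candidate* $Y$. It may also guess a feasible *rival* $X$ with $X\gg Y$. By Theorem 1, neither guess needs a justification test.

We give the rules in ground form. A rule with head $\bot$ or $\bot'$ is a constraint.

**The Candidate.** The program $P_{\mathrm{cand}}$ has the following rules, for $\varepsilon\in E$:
$$
\begin{aligned}
&\mathtt{ovr}(\varepsilon)\leftarrow\mathtt{not}\ \mathtt{keep}(\varepsilon).\qquad \mathtt{keep}(\varepsilon)\leftarrow\mathtt{not}\ \mathtt{ovr}(\varepsilon).\\
&h\leftarrow B. &&\text{for }(B\to h)\in\Gamma_0\\
&h\leftarrow B,\ \mathtt{keep}(\varepsilon). &&\text{for }(B\to h)\in\Gamma_\varepsilon
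\end{aligned}
$$

**The Comparison.** The rival is given by atoms $\mathtt{ovr}'(\varepsilon)$. The program $P_{\mathrm{cmp}}$ is negation-free. In its rules, $s=(c,i)$ ranges over slots, $\varepsilon$ over $E_s$, and $b,b'$ over $N_s$. A set in a body denotes the conjunction of its members.
$$
\begin{aligned}
&\mathtt{loss}(s,b)\leftarrow\mathtt{ovr}'(\varepsilon),\ \mathtt{keep}(\varepsilon). &&\text{for }b\in L(\varepsilon)\\
&\mathtt{ng}(\varepsilon)\leftarrow\mathtt{keep}(\varepsilon).\qquad \mathtt{ng}(\varepsilon)\leftarrow\mathtt{ovr}'(\varepsilon).\\
&\mathtt{nogain}(s,b)\leftarrow\{\mathtt{ng}(\varepsilon)\mid b\in L(\varepsilon)\}.\\
&\mathtt{nb}(s)\leftarrow\{\mathtt{nogain}(s,b)\mid b\in N_s\}.\\
&\mathtt{nb}(s)\leftarrow\mathtt{loss}(s,b),\ \{\mathtt{nogain}(s,b')\mid b'\prec_ib\}.\\
&\mathtt{cov}(s,b)\leftarrow\mathtt{nogain}(s,b).\\
&\mathtt{cov}(s,b)\leftarrow\mathtt{loss}(s,b'). &&\text{for }b'\prec_ib\\
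&\mathtt{worse}(i)\leftarrow\mathtt{loss}(s,b),\ \{\mathtt{cov}(s,b')\mid b'\in N_s\}.
\end{aligned}
$$
It also contains the fact $\mathtt{leq}(m+1)$ and, for $1\le i\le m$, the rules
$$
\begin{aligned}
&\mathtt{nobetter}(i)\leftarrow\{\mathtt{nb}(s)\mid s\text{ is a slot of relation }i\}.\\
&\mathtt{leq}(i)\leftarrow\mathtt{nobetter}(i),\ \mathtt{worse}(i).\\
&\mathtt{leq}(i)\leftarrow\mathtt{nobetter}(i),\ \mathtt{leq}(i+1).\\
&\mathtt{leq}(i)\leftarrow\mathtt{worse}(i),\ \mathtt{leq}(i+1).
\end{aligned}
$$

**The Rival and the Output.** Using a primed copy of $\mathit{At}$, the program $P_{\mathrm{riv}}$ has the following rules, for $\varepsilon\in E$:
$$
\begin{aligned}
&\mathtt{ok}\leftarrow\mathtt{not}\ \mathtt{beaten}.\qquad \mathtt{beaten}\leftarrow\mathtt{not}\ \mathtt{ok}.\\
&\mathtt{ovr}'(\varepsilon)\leftarrow\mathtt{beaten},\ \mathtt{not}\ \mathtt{keep}'(\varepsilon).\\
&\mathtt{keep}'(\varepsilon)\leftarrow\mathtt{beaten},\ \mathtt{not}\ \mathtt{ovr}'(\varepsilon).\\
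&h'\leftarrow B',\ \mathtt{beaten}. &&\text{for }(B\to h)\in\Gamma_0\\
&h'\leftarrow B',\ \mathtt{keep}'(\varepsilon). &&\text{for }(B\to h)\in\Gamma_\varepsilon\\
&\leftarrow\mathtt{beaten},\ \mathtt{leq}(1).\\
&\mathtt{out}(p)\leftarrow p.\qquad \mathtt{out}(p)\leftarrow\mathtt{beaten}. &&\text{for }p\in\mathit{At}
\end{aligned}
$$

**Model Selection.** The specification $P_{\mathrm{pref}}$ is one statement of type `subset` over
$$W=\{\mathtt{ok}\}\cup\{\mathtt{ovr}(\varepsilon)\mid\varepsilon\in E\}.$$
The output translation $O$ replaces each context-labelled query atom $p$ by $\mathtt{out}(p)$. We write $\Pi(\mathfrak K)\cup P_{\mathrm{pref}}\models O(Q)$ if $O(Q)$ is true in every preferred answer set.

**Correctness.** Let $\|\Gamma\|$ be the total length of $\Gamma_0$ and all the $\Gamma_\varepsilon$. Our main result is the following.

**Theorem 2.** Let $\mathfrak K$ be an sCKR in $\mathcal{SROIQ}$-RLD normal form, with any number of relations and not necessarily *eval*-disconnected. The normal program $\Pi(\mathfrak K)$ is computable in polynomial time and has size $O(\|\Gamma\|+|\mathit{At}|+|E||N|+m|N|^3)$. Under the UNA:

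(i) for every assertion $\alpha$ of the form $A(a)$ or $R(a,b)$, $\mathfrak K\models c:\alpha$ iff $\Pi(\mathfrak K)\cup P_{\mathrm{pref}}\models O(\alpha,c)$;

(ii) for every BCQ $Q$, $\mathfrak K\models Q$ iff $\Pi(\mathfrak K)\cup P_{\mathrm{pref}}\models O(Q)$;

(iii) the preferred answer sets that contain $\mathtt{ok}$ correspond one-to-one to the least CKR models.

The order on answer sets never has to reproduce $\gg$. A candidate with a successful rival has an answer set without $\mathtt{ok}$, which displaces its answer set with $\mathtt{ok}$. Answer sets without $\mathtt{ok}$ satisfy every query, so they do not affect entailment. Appendix B gives the proof.

## 5 Limits of Selection by a Partial Order

We now ask whether the answer sets without $\mathtt{ok}$ can be avoided. The proofs for this section are in Appendix C.

**Ordering the Justified Sets.** The method of BEK selects among the justified sets by a strict partial order. We determine the context structures over which this is always possible.

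**Definition 4 (*eval*-disconnectedness).** Join two context-labelled predicates by an undirected edge if they occur together in a clause of $\Gamma(\emptyset)$. The sCKR is *eval-disconnected* if no connected component meets the clauses of exceptions at two different contexts.

BEK use a directed graph on expressions, but their proof exchanges whole components. Definition 4 is that reading, with inherited axioms included. Only Theorem 3(i) depends on it.

Call a slot $(c,i)$ *active* if some $b$ satisfies $c\prec_ib$ and $c\not\preceq_{-i}b$. Define the *Pareto order* by $X\rhd Y$ iff $X\ne Y$ and $X\ge_sY$ for all slots $s$. It is a strict partial order (Lemma 4).

**Theorem 3.** Let $\mathfrak C$ be any context structure, and consider sCKRs over $\mathfrak C$ in normal form, under the UNA.

(i) If no context has two active slots, then in every *eval*-disconnected sCKR the optimal sets are the $\rhd$-best justified sets. Otherwise, some *eval*-disconnected sCKR has a justified set but no CKR model.

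(ii) If there is at most one active slot, then in every sCKR the optimal sets are the $\rhd$-best justified sets. Otherwise, some sCKR has a justified set but no CKR model.

In the two negative cases, no strict partial order on the justified sets selects the optimal ones. Item (i) confirms the Pareto argument of BEK for one relation. It also shows that the argument cannot cover any structure in which a context has active slots for both time and coverage.

**Arbitrary Normal Programs.** A different program might conceivably discard the cycles before any order is applied. Complexity stands in the way of this.

**Theorem 4.** Under the UNA, deciding whether an sCKR in normal form has a CKR model is $\Sigma_2^p$-complete. Hardness holds for each of the following classes:

(a) sCKRs with one relation and no chain of three contexts;

(b) *eval*-free sCKRs with two relations.

By contrast, a justified set exists iff $\Gamma_0$ is satisfiable (Lemma 1), which is decidable in polynomial time. BEK recall an NP bound for satisfiability from earlier work. By Theorem 4, it does not hold for (LP) and (MP) unless $\mathrm{NP}=\Sigma_2^p$.

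**Corollary 1.** Consider a polynomial-time translation from class (a) or (b) to ground normal programs, each equipped with a strict partial order on answer sets. Assume that the orders are uniformly decidable in polynomial time. Assume also that $\mathfrak K$ has a CKR model iff some preferred answer set contains $\mathtt{ok}$. Unless $\Sigma_2^p=\Pi_2^p$, the number of preferred answer sets without $\mathtt{ok}$ is not polynomially bounded in the size of $\mathfrak K$.

In particular, unless $\Sigma_2^p=\Pi_2^p$, no such translation has one preferred answer set per least CKR model and no others. If one did, we could add $\mathtt{ok}$ as a fact.

## 6 Additional Possibilities with Disjunction

Disjunctive programs are not subject to Corollary 1. Since $P_{\mathrm{cmp}}$ has no negation, it can be reused with the saturation technique of Eiter and Gottlob (1995).

Let $\Pi^\vee(\mathfrak K)$ consist of $P_{\mathrm{cand}}$, $P_{\mathrm{cmp}}$ and the rules below. Here $\mathtt t(B)$ stands for $\{\mathtt t(p)\mid p\in B\}$, and $\mathtt f(\bot)$ is omitted.
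$$
\begin{aligned}
&\mathtt t(p)\vee\mathtt f(p).\qquad \mathtt t(p)\leftarrow\mathtt{sat}.\qquad \mathtt f(p)\leftarrow\mathtt{sat}. &&\text{for }p\in\mathit{At}\\
&\mathtt{sat}\leftarrow\mathtt t(B),\ \mathtt f(h). &&\text{for }(B\to h)\in\Gamma_0\\
&\mathtt{ovr}'(\varepsilon)\leftarrow\mathtt t(B),\ \mathtt f(h). &&\text{for }\varepsilon\in E,\ (B\to h)\in\Gamma_\varepsilon\\
&\mathtt{sat}\leftarrow\mathtt{leq}(1).\qquad \leftarrow\mathtt{not}\ \mathtt{sat}.
\end{aligned}
$$

**Theorem 5.** Let $\mathfrak K$ be an sCKR in normal form. The program $\Pi^\vee(\mathfrak K)$ obeys the size bound of Theorem 2. Under the UNA, it has exactly one answer set for each optimal $Y$, and no others. The restriction of that answer set to $\mathit{At}$ is $M(Y)$.

The proof is in Appendix B.

An algebraic measure in the sense of BEK sums the value of a weighted formula over all answer sets. Over $\Pi^\vee(\mathfrak K)$ it therefore sums over the least CKR models. For example, take the semiring of families of subsets of $\mathit{At}$, with union as sum and pairwise union as product. The formula $\prod_{p\in\mathit{At}}(p*\{\{p\}\}+\neg p)$ then has overall weight $\{M(Y)\mid Y\text{ optimal}\}$. BEK obtain all preferred models as an overall weight with a normal program, but only for single-relational *eval*-free sCKRs.

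## 7 Discussion and Conclusions

We have shown that query answering over sCKRs in normal form, under the UNA, can be carried out in asprin without a disconnectedness condition. The closest work is BEK. The later application by Bozzato et al. (2023) builds on their translation, and we know of no work that lifts its restrictions. For one relation, Bozzato, Eiter and Serafini (2019) select models by a separate algorithm that compares all answer sets.

Lemma 1 is close to known properties of least models and of the minimality of justified exceptions (Bozzato, Eiter and Serafini 2018; 2021). We prove it to cover hierarchies and *eval*.

The condition (LP) has the form of the multiset order of Dershowitz and Manna (1979), and of the global improvements of Staworko et al. (2012). Improvements of repairs also need only be consistent. Bienvenu et al. (2026) guess and compare them in ASP with quantifiers. Theorem 1 shows that this simplification survives the cyclic combination (MP).

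Since entailment is in $\Pi_2^p$, the bare existence of reductions to second-level formalisms was known. General methods for building them are given by Eiter and Polleres (2006) and Gebser et al. (2011). Refuting a candidate through a smaller model that carries a witness goes back to Eiter and Gottlob (1993; 1995). What Theorems 2 and 5 add are explicit programs that serve all queries over the signature and retain the models. They need two copies of the ground theory, whereas the translation of BEK opens a test copy for each literal whose justification it checks.

**Outlook.** We have not implemented the encodings, and the practical cost of the auxiliary answer sets remains to be measured. Reasoning without the UNA is also left open.

## References

Bienvenu, M., Bourgaux, C., Jean, R., and Mazzotta, G. 2026. Using ASP(Q) to handle inconsistent prioritized data. arXiv:2604.21603.

Bozzato, L., Eiter, T., and Kiesel, R. 2021. Reasoning on multirelational contextual hierarchies via answer set programming with algebraic measures. *Theory Pract. Log. Program. 21*, 5, 593–609. arXiv:2108.03100.

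Bozzato, L., Eiter, T., Kiesel, R., and Stepanova, D. 2023. Contextual reasoning for scene generation (technical report). arXiv:2305.02255.

Bozzato, L., Eiter, T., and Serafini, L. 2018. Enhancing context knowledge repositories with justifiable exceptions. *Artif. Intell. 257*.

Bozzato, L., Eiter, T., and Serafini, L. 2019. Justifiable exceptions in general contextual hierarchies. In *CONTEXT 2019*.

Bozzato, L., Eiter, T., and Serafini, L. 2021. Reasoning on DL-Lite$_{\mathcal R}$ with defeasibility in ASP. arXiv:2106.14801.

Bozzato, L., Serafini, L., and Eiter, T. 2018. Reasoning with justifiable exceptions in contextual hierarchies. In *KR 2018*.

Brewka, G., Delgrande, J., Romero, J., and Schaub, T. 2015. asprin: Customizing answer set preferences without a headache. In *AAAI 2015*.

Dershowitz, N. and Manna, Z. 1979. Proving termination with multiset orderings. *Commun. ACM 22*, 8.

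Eiter, T. and Gottlob, G. 1993. Propositional circumscription and extended closed-world reasoning are $\Pi_2^p$-complete. *Theor. Comput. Sci. 114*.

Eiter, T. and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: Propositional case. *Ann. Math. Artif. Intell. 15*.

Eiter, T. and Polleres, A. 2006. Towards automated integration of guess and check programs in answer set programming: a meta-interpreter and applications. *Theory Pract. Log. Program. 6*.

Gebser, M., Kaminski, R., and Schaub, T. 2011. Complex optimization in answer set programming. *Theory Pract. Log. Program. 11*.

Gelfond, M. and Lifschitz, V. 1991. Classical negation in logic programs and disjunctive databases. *New Gener. Comput. 9*.

Lifschitz, V. and Turner, H. 1994. Splitting a logic program. In *ICLP 1994*.

Serafini, L. and Homola, M. 2012. Contextualized knowledge repositories for the Semantic Web. *J. Web Semant. 12*.

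Staworko, S., Chomicki, J., and Marcinkowski, J. 2012. Prioritized repairing and consistent query answering in relational databases. *Ann. Math. Artif. Intell. 64*.

Stockmeyer, L. J. 1976. The polynomial-time hierarchy. *Theor. Comput. Sci. 3*.

## Appendix A. Proofs for the Semantic Characterization

**Proof of Lemma 1.** (i) Let $Y$ be any set of exceptions. Its CAS-models are the models of a set of ground Horn clauses over NI.

Every name in such a clause belongs to the signature or occurs in the body. By induction on derivations, every derivable atom is in $\mathit{At}$, and no clause with a name outside the signature is ever applied. Each clause of an exception outside $E$ has such a name. The derivations are therefore exactly those of $\Gamma(Y\cap E)$. This proves (i), and shows that feasibility depends only on $Y\cap E$.

(ii) Let $Y$ be feasible and let $\varepsilon=(c,i,\alpha,\mathbf e)\in Y$. We claim that $\varepsilon$ is justified iff $Y\setminus\{\varepsilon\}$ is infeasible. The latter says that no CAS-model for $Y$ satisfies $\alpha(\mathbf e)$ at $c$. A justification clearly implies this.

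Conversely, suppose that no CAS-model for $Y$ satisfies $\alpha(\mathbf e)$ at $c$. The least one violates some clause $B\to h$ of the instance. Hence $B$ holds at $c$ in all CAS-models for $Y$. If $h=\bot$, then $B$ is the required clashing set.

Otherwise, any interpretation that satisfies $B$ and $h$ satisfies the whole instance:

- for an instance with one clause, this is immediate;
- for $\exists R.A\sqsubseteq B$, all clauses have the head $h$;
- for $\mathrm{Inv}(R,S)$, both atoms of the instance are true.

So $h$ is false at $c$ in all CAS-models for $Y$, and $B\cup\{\neg h\}$ is the required clashing set. This proves the claim.

By the claim and the proof of (i), justified sets lie in $E$. Supersets of feasible sets are feasible, so the claim also says that being justified is the same as being minimal. □

**Proof of Lemma 2.** (i) Assume $X\ge_sY$. If $L_s(Y\setminus X)=\emptyset$, then $Y\ge_sX$ holds vacuously. Suppose instead that this set is nonempty and $Y\ge_sX$. Applying the two inequalities alternately gives an infinite descending chain in the finite order $\prec_i$, which is impossible.

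(ii) $X$ wins against $Y$ for $i$ iff $\beta_i(X,Y)=1$ and $\beta_i(Y,X)=0$. Thus neither set wins iff the two bits agree, and (MP) is the lexicographic comparison.

(iii) All sets $L_s(X\setminus Y)$ are empty, and some $L_s(Y\setminus X)$ is not. By (i), $\beta(Y,X)$ is zero and $\beta(X,Y)$ is not.

(iv) For every slot $s$,
$$L_s(X'\setminus Y)\subseteq L_s(X\setminus Y)\quad\text{and}\quad L_s(Y\setminus X')\supseteq L_s(Y\setminus X).$$
So $X\ge_sY$ implies $X'\ge_sY$, and $Y\ge_sX'$ implies $Y\ge_sX$. Together these give the same two implications for $>_s$. Hence, lexicographically,
$$\beta(X',Y)\ \ge\ \beta(X,Y)\ >\ \beta(Y,X)\ \ge\ \beta(Y,X').\qquad\square$$

**Proof of Theorem 1.** Let $Y$ be optimal. By Lemma 1 it is a feasible subset of $E$. Suppose that $X\gg Y$ for a feasible $X\subseteq E$, and choose a minimal feasible $X'\subseteq X$. Then $X'$ is justified by Lemma 1, and $X'\gg Y$ by Lemma 2(iv). This contradicts optimality.

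Conversely, let $Y\subseteq E$ be feasible, with no feasible $X\subseteq E$ such that $X\gg Y$. By Lemma 2(iii), $Y$ is minimal and hence justified. All justified sets are feasible subsets of $E$, so $Y$ is optimal. □

## Appendix B. Translation Correctness

**Lemma 3.** Let $X,Y\subseteq E$. The least model of
$$P_{\mathrm{cmp}}\cup\{\mathtt{keep}(\varepsilon)\mid\varepsilon\in E\setminus Y\}\cup\{\mathtt{ovr}'(\varepsilon)\mid\varepsilon\in X\}$$
contains $\mathtt{leq}(1)$ iff $X\gg Y$ does not hold.

*Proof.* The ground program is acyclic, so we can evaluate its rules in order.

- $\mathtt{loss}(s,b)$ holds iff $b\in L_s(X\setminus Y)$.
- $\mathtt{ng}(\varepsilon)$ holds iff $\varepsilon\notin Y\setminus X$. So $\mathtt{nogain}(s,b)$ holds iff $b\notin L_s(Y\setminus X)$.
- $\mathtt{nb}(s)$ holds iff $L_s(Y\setminus X)=\emptyset$ or $X\ge_sY$ fails. By Lemma 2(i), $\mathtt{nobetter}(i)$ therefore holds iff $\beta_i(X,Y)=0$.
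- $\mathtt{cov}(s,b)$ holds for all $b\in N_s$ iff $Y\ge_sX$. By Lemma 2(i), $\mathtt{worse}(i)$ therefore holds iff $\beta_i(Y,X)=1$.

Put $u=\beta(X,Y)$ and $v=\beta(Y,X)$. The three rules for $\mathtt{leq}(i)$ derive it iff $u_i<v_i$, or $u_i\le v_i$ and $\mathtt{leq}(i+1)$ holds. By downward induction, $\mathtt{leq}(i)$ holds iff $(u_i,\dots,u_m)\le(v_i,\dots,v_m)$ lexicographically. Now apply Lemma 2(ii). □

**Proof of Theorem 2.** Each ground clause is used twice. The rules that link exceptions to levels have total size $O(|E||N|)$. The remaining comparison rules have size $O(|N|^2)$ for each of at most $m|N|$ slots, plus $O(m)$. The guesses and output rules have size $O(|E|+|\mathit{At}|)$. This gives the size and time bounds.

Split the program at the rules that contain negation. These rules choose a set $Y\subseteq E$. They also choose either $\mathtt{ok}$, or $\mathtt{beaten}$ together with a set $X\subseteq E$. The other rules are positive rules and constraints, so each choice extends to at most one answer set. By Lemmas 1(i) and 3, the answer sets are exactly the following.

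- One set $S_Y$ for each feasible $Y\subseteq E$. It contains $\mathtt{ok}$, and it contains $\mathtt{out}(p)$ iff $p\in M(Y)$.
- One set $S_{Y,X}$ for each pair of feasible $X,Y\subseteq E$ with $X\gg Y$. It lacks $\mathtt{ok}$, and it contains $\mathtt{out}(p)$ for all $p\in\mathit{At}$.

In both cases the $\mathtt{ovr}$-atoms describe $Y$.

Suppose that the feasible set $Y$ is not optimal. By Theorem 1 some $S_{Y,X}$ exists, and it is better than $S_Y$.

Conversely, suppose that some answer set with candidate $Y'$ is better than $S_Y$. Then $Y'\subseteq Y$. If $Y'\ne Y$, then $Y'\gg Y$ by Lemma 2(iii). If $Y'=Y$, the better answer set lacks $\mathtt{ok}$, so it is some $S_{Y,X}$. In either case $Y$ is not optimal, by Theorem 1. This proves (iii).

BCQs are preserved when atoms are added. By Lemma 1(i), $\mathfrak K\models Q$ therefore holds iff $M(Y)\models Q$ for every optimal $Y$. By (iii), this means that $O(Q)$ is true in every preferred $S_Y$. Every $S_{Y,X}$ satisfies $O(Q)$, as we can map all variables to one name of the signature. This proves (ii), and (i) is a special case. □

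**Proof of Theorem 5.** The size is counted as before. Split at $P_{\mathrm{cand}}$. It has one answer set for each feasible $Y\subseteq E$, whose restriction to $\mathit{At}$ is $M(Y)$. Fix such an answer set. Let $R$ consist of its atoms as facts, together with all remaining rules except $\leftarrow\mathtt{not}\ \mathtt{sat}$. Then $R$ is negation-free, and we must count its minimal models that contain $\mathtt{sat}$.

For $J\subseteq\mathit{At}$, let $T_J$ be the closure of $\{\mathtt t(p)\mid p\in J\}\cup\{\mathtt f(p)\mid p\notin J\}$ under the non-disjunctive rules of $R$. Let $T$ be the closure of the set of all $\mathtt t$- and $\mathtt f$-atoms. Then:

- each $T_J$ is a model of $R$ contained in $T$;
- every model of $R$ contains some $T_J$;
- every model of $R$ with $\mathtt{sat}$ contains $T$.

If all $T_J$ contain $\mathtt{sat}$, then $T$ is the only minimal model, and it contains $\mathtt{sat}$. If some $T_J$ lacks $\mathtt{sat}$, then no model with $\mathtt{sat}$ is minimal.

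Let $X_J=\{\varepsilon\in E\mid J\not\models\Gamma_\varepsilon\}$. By Lemma 3, $T_J$ lacks $\mathtt{sat}$ iff $J\models\Gamma_0$ and $X_J\gg Y$. For such a $J$, the set $X_J$ is feasible because $J\models\Gamma(X_J)$.

Conversely, let $X\subseteq E$ be feasible with $X\gg Y$, and put $J=M(X)$. Then $J\models\Gamma_0$ and $X_J\subseteq X$, so $X_J\gg Y$ by Lemma 2(iv).

By Theorem 1, all $T_J$ therefore contain $\mathtt{sat}$ iff $Y$ is optimal. □

## Appendix C. Proofs for the Limits of Selection

**Lemma 4.** The relation $\rhd$ is a strict partial order on subsets of $E$, and $X\rhd Y$ implies $X\gg Y$.

*Proof.* We first show that $\ge_s$ is transitive, as BEK also do. Let $s=(c,i)$ and put $X_b=\{\varepsilon\in X\cap E_s\mid b\in L(\varepsilon)\}$. Then $b\in L_s(X\setminus Y)$ iff $X_b\not\subseteq Y_b$.

Let $X\ge_sY\ge_sZ$ and $X_b\not\subseteq Z_b$. Then $X_b\not\subseteq Y_b$ or $Y_b\not\subseteq Z_b$. So for some $b'\prec_ib$ the sets $X_{b'},Y_{b'},Z_{b'}$ are not all equal. Choose such a $b'$ minimal. Then (LP) forces $X_{b'}\subseteq Y_{b'}\subseteq Z_{b'}$, and hence $Z_{b'}\not\subseteq X_{b'}$. Thus $X\ge_sZ$.

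By Lemma 2(i), $X\ge_sY\ge_sX$ implies that $X$ and $Y$ agree on $E_s$. So $\rhd$ is a strict partial order. If $X\rhd Y$, then $\beta(Y,X)$ is zero and $\beta(X,Y)$ is not, so $X\gg Y$. □

**Tokens and Conflicts.** All the negative results use one construction. Take a finite set of *tokens* and a family of nonempty token sets, called *conflicts*. Assign to each token $t$ a slot $(c_t,i_t)$ and a *source* $b_t$ with $c_t\prec_{i_t}b_t$ and $c_t\not\preceq_{-i_t}b_t$. Build an sCKR as follows.

- Put $\mathrm D_{i_t}(V_t\sqsubseteq A_t)$ into $K_{b_t}$ and $V_t(a)$ into $K_{c_t}$.
- For each conflict $F$, put $\sqcap_{t\in F}\,\mathit{eval}(A_t,c_t)\sqsubseteq\bot$ into one fixed context. Normalize these axioms with fresh concept names.

If all $c_t$ equal one context $c$ with no context below it, we may instead put $\sqcap_{t\in F}A_t\sqsubseteq\bot$ into $K_c$. This variant is *eval*-free.

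Let $\varepsilon_t=(c_t,i_t,V_t\sqsubseteq A_t,a)$. The default of $t$ is not strict at $c_t$, so $A_t(a)$ is derived there iff $\varepsilon_t\notin Y$. Hence $Y$ is feasible iff its set of *kept* tokens $\{t\mid\varepsilon_t\notin Y\}$ is conflict-free, that is, contains no conflict. In particular, justified sets exist and consist of exceptions $\varepsilon_t$ only.

For a token set $P$ put $Y_P=\{\varepsilon_t\mid t\notin P\}$. Say that $Q$ *beats* $P$ if $Y_Q\gg Y_P$, and that $Q$ is *better in* $s$ if $Y_Q>_sY_P$. By Theorem 1 and Lemma 2(iv), a CKR model exists iff some conflict-free set is beaten by no conflict-free set.

We use three facts, which follow from (LP) and Lemma 2.

- Comparisons depend only on $P\setminus Q$ and $Q\setminus P$.
- A proper superset of $P$ beats $P$.
- Suppose that the tokens of slot $s$ on which $P$ and $Q$ differ share one source. They then have the same levels. So $Q$ is better in $s$ iff it keeps a proper superset there.

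**Two Gadgets.** In both gadgets, tokens of the same slot share a source. We check that every conflict-free set is beaten by another one. It suffices to consider maximal sets.

*Gadget I* has tokens $z_1,z_2,z_3$ in a slot of relation $i$, and $z_4$ in a slot of a relation $j>i$. All triples are conflicts. As in Example 1, $\{z_1,z_2\}$ beats $\{z_1,z_4\}$, and $\{z_3,z_4\}$ beats $\{z_1,z_2\}$. The other pairs are symmetric.

*Gadget II* has four tokens in each of two slots of the same relation. All four-element sets are conflicts. A maximal conflict-free set $P$ has three tokens, so it has at most one in some slot $s$. Let $Q$ consist of the tokens of $P$ in $s$, one more token of $s$, and one token of the other slot that is not in $P$. Then $|Q|\le3$, $Q$ is better in $s$, and $P$ is not better in the other slot. So $Q$ beats $P$.

**Proof of Theorem 3.** *Positive cases.* If $s=(c,i)$ is inactive, then $c\preceq_{-i}b$ for all $b\in N_s$. Hence $\Gamma_\varepsilon\subseteq\Gamma_0$ for all $\varepsilon\in E_s$. By minimality, justified sets have exceptions in active slots only.

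By Lemma 4, optimal sets are $\rhd$-best. Now let $X\gg Y$ with both sets justified, and choose $s=(c,i)$ with $X>_sY$. This slot is active. In case (ii) it is the only active slot, so $X\rhd Y$.

In case (i), the components of Definition 4 divide the clauses into parts with disjoint atoms. There is one part for each context, which contains all clauses of its exceptions, and a strict remainder. Feasibility is therefore a conjunction of separate conditions on the exceptions of each context, and so is minimality.

Let $X'$ agree with $X$ at $c$ and with $Y$ elsewhere. Then $X'$ is justified. It differs from $Y$ only in $s$, since $c$ has no other active slot. So $X'\rhd Y$.

*Negative cases.* Given two active slots, place Gadget I on them if their relations differ, and Gadget II otherwise. Sources exist because the slots are active. The resulting sCKR has justified sets but no CKR model.

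Suppose that both slots belong to one context $c$. At any $d\ne c$, the predicates $V_t$ and $A_t$ are joined at most to each other. The sCKR is then *eval*-disconnected. □

**Proof of Theorem 4.** For membership, guess $Y\subseteq E$ and check the condition of Theorem 1. Feasibility and $\gg$ are decidable in polynomial time, so this check is in coNP.

For hardness, we reduce from the truth of $\exists\bar x\,\forall y_1\dots y_n\,\neg\varphi$ with $\varphi$ in CNF, which is $\Sigma_2^p$-complete (Stockmeyer 1976). We may assume that $n\ge1$ and that every clause has a $y$-literal. To ensure this, add a fresh universal variable to every clause, and add its negation as a unit clause.

In case (a), let $Z$ be the tokens of Gadget II and put $Z_0=\emptyset$. In case (b), let $Z$ be the tokens of Gadget I and put $Z_0=\{z_4\}$. The tokens of the reduction are those of $Z$, all literals, and *guards* $g_1,\dots,g_n$. The conflicts are:

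- those of the gadget;
- each pair of complementary literals;
- for each clause, the set of complements of its literals;
- each pair $\{g_j,t\}$, where $t$ is any $y$-literal or belongs to $Z\setminus Z_0$.

The tokens are placed as follows.

(a) There is a top context, which is the source of all tokens, with pairwise incomparable contexts below it. Each $x$-literal has its own context. So does each triple $\{g_j,y_j,\neg y_j\}$, and each half of the gadget.

(b) The relations are generated by $c\prec_1p_j\prec_1q_j$ for $1\le j\le n$, by $c\prec_1r$, and by $c\prec_2r'$. All tokens lie at $c$, and we use the *eval*-free variant. The token $z_4$ is in slot $(c,2)$ with source $r'$. The others are in slot $(c,1)$. The source is $p_j$ for $y_j$ and $\neg y_j$, it is $q_j$ for $g_j$, and it is $r$ for the rest. The only level of each token is its source.

We identify assignments with sets of literals. For an assignment $\xi$ to $\bar x$, the set
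$$P_\xi=\xi\cup\{g_1,\dots,g_n\}\cup Z_0$$
is conflict-free. A conflict-free set without a guard is beaten by changing only its gadget part. A conflict-free set with a guard is contained in some $P_\xi$. So only the sets $P_\xi$ can be unbeaten. It remains to show that $P_\xi$ is beaten iff $\xi$ extends to a model of $\varphi$.

Let $\xi\cup\eta$ satisfy $\varphi$. Choose $z\in Z\setminus Z_0$ and put $Q=\xi\cup\eta\cup Z_0\cup\{z\}$. This set is conflict-free.

- In (a), $Q$ is better in the slot of $z$. In each other slot the two sets are equal or incomparable.
- In (b), $P_\xi\setminus Q$ consists of the guards. The level $q_j$ of $g_j$ lies above the level $p_j$ of a literal of $\eta$. So $Q$ is better in $(c,1)$.

In both cases $Q$ beats $P_\xi$.

Conversely, let a conflict-free $Q$ beat $P_\xi$. We claim that $\xi\subseteq Q$ and that $Q$ meets every triple $\{g_j,y_j,\neg y_j\}$.

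- In (a) there is one relation, so $P_\xi$ is better in no slot. Both statements follow.
- In (b), $Q$ cannot be better in $(c,2)$, since $z_4\in P_\xi$. So it is better in $(c,1)$. No level lies below $r$, which gives $\xi\subseteq Q$. The only level below $q_j$ is $p_j$, so $g_j\notin Q$ forces $y_j\in Q$ or $\neg y_j\in Q$.

If $Q$ had a guard, then $Q\subseteq P_\xi$, and $Q$ could not beat $P_\xi$. So $Q$ contains a total assignment that extends $\xi$. This assignment falsifies no clause, because $Q$ is conflict-free.

Hence a CKR model exists iff the quantified formula is true. The construction takes polynomial time. □

**Proof of Corollary 1.** Assume a polynomial bound. We claim that $\mathfrak K$ has no CKR model iff there is a list within that bound such that

- every member is an answer set without $\mathtt{ok}$, and
- every answer set is a member or is worse than some member.

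If there is no CKR model, take the list of all preferred answer sets. It qualifies because the order is a finite strict partial order. Conversely, such a list contains every preferred answer set, so none of these contains $\mathtt{ok}$.

Answer sets of ground normal programs are recognizable in polynomial time. The list can thus be guessed and then verified in coNP. So non-existence of a CKR model is in $\Sigma_2^p$ on the given class. It is $\Pi_2^p$-hard there by Theorem 4, which gives $\Sigma_2^p=\Pi_2^p$. □
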